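# Learning LTL Policies for Contractive Gaussian Systems with Noisy Sensors: Sample Bounds Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many sampled transitions are needed to learn a near-optimal policy for a linear temporal logic (LTL) specification on an unknown continuous-state system. We consider contractive systems with finitely many inputs, non-degenerate Gaussian noise, labels that are constant on convex cells that are not thin, and a simulator that can be started in any state. For linear systems controlled through sensors with Gaussian noise, and for each fixed formula, we give a bound that is polynomial in the size of the system, including its dimension, and polylogarithmic in the horizon. On the infinite horizon the bound is still polynomial, although the events that decide the formula may be exponentially rare. For nonlinear systems with known noise covariance and drift in a known finite-dimensional space, the same bound gives a state-feedback policy that nearly matches every noisy-sensor policy. Sensor noise is essential: for one fixed formula, matching the best exact state feedback takes exponentially many samples in the dimension. The main tool is an inequality for relaxed labelling functions, proved with a switching lemma. All bounds concern samples, not running time.

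## 1 Introduction

**Motivations.** Kazemi and Soudjani [13] learn LTL policies for continuous-state systems without discretising the state space. Their reward converges to the satisfaction probability under an assumption on the number of accepting visits, and they guide the learning by enlarging the labelled regions by a radius $r$. Their analysis leaves two quantities unbounded: the amount of data needed, and the probability gained by enlarging the regions.

The two questions are linked. On a contractive system a small model error moves every state of a path slightly, which amounts to relaxing the labels. Over $N$ steps a union bound charges order $Nr$ for this, and a comparison of path distributions asks for order $N$ samples. Under Gaussian noise a formula may be decided only after exponentially many steps, so both estimates become exponential. We show that noisy sensors reduce the factor $N$ to a power of $\log N$.

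**Related Works.** On finite models, rewards that preserve optimal policies are given in [10]. Only finitary formulas are learnable there with a sample bound independent of the transition probabilities [22]. The bounds in [8,17] are polynomial in a mixing or recurrence time, and such times can be exponential in our setting.

For unknown continuous-state systems, the methods of [9,14,23] partition the state space and establish near-optimality over a finite horizon. The bounds in [12] avoid partitions but are polynomial in the horizon. Horizon-free bounds such as [24] count episodes, each of which has $N$ transitions, whereas we count transitions. We know of no earlier guarantee for infinite-horizon LTL on Gaussian systems that is polynomial in the dimension and needs neither a margin in the specification nor a bound on the recurrence time.

We borrow several ideas.

- Running a nominal model beside the plant, with coupled noises, comes from stochastic simulation relations [21].
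- The resulting error is governed by the probability mass near the boundary of the specification, as noted in [19]. For Gaussian measures and intersections of half-spaces, that mass is bounded by Nazarov [15].
- For general formulas we adapt Håstad's switching lemma [11], with Razborov's proof [18], in the spirit of Boppana's sensitivity bound [3].
- The second lower bound uses Freivalds' amplification [7] and is related to the coin problem [1,4,16].

**Main Contributions.** Let $K$ bound the size of the system as in Assumptions 1 and 2 below, and let $d$ be the depth of the formula. The following summary suppresses the accuracy, the confidence and the length of the formula.

1. Under any policy with noisy sensors, relaxing the labels by $r$ affects the truth of the formula with probability about $r\,(K\log N)^{O(d)}$ at most (Theorem 1).
2. For linear systems, $(K\log N)^{O(d)}$ transitions give a near-optimal noisy-sensor policy and a certified lower bound on its satisfaction probability. On the infinite horizon, $(K|Q|)^{O(d)}$ transitions suffice, where $|Q|$ is the size of a deterministic automaton for the formula (Theorem 3).
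3. For nonlinear systems with known covariance and linearly parametrised drift, the same number gives a state-feedback policy that nearly matches the noisy-sensor optimum (Theorem 4).
4. Matching the optimum under exact state feedback can take exponentially many transitions in the dimension (Theorem 5). With noisy sensors, the exponent must grow linearly with $d$ (Theorem 6).

**Organisation.** Section 2 gives the model and the problem. Section 3 treats relaxed labels and robust policies. Section 4 gives the learning algorithm, and Section 5 gives two hard families of systems. All proofs are in the appendix.

## 2 Preliminaries and Problem Statement

We write $|\cdot|$ for the Euclidean and spectral norms, $\mathbb B_D$ for the closed ball of radius $D$ about the origin, and $\Phi$ for the standard normal distribution function. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

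### 2.1 Controlled Markov Processes with Noisy Sensors

We consider the controlled Markov process (CMP)
$$s_{t+1}=f(s_t,u_t)+w_t,\qquad y_t=Cs_t+v_t,$$
with $s_t,y_t\in\mathbb R^n$, inputs in a finite set $\mathcal U$, and a known initial state $s_0$. The noises $w_t\sim\mathcal N(0,W)$ and $v_t\sim\mathcal N(0,I)$ are independent. The model is $\theta=(f,C,W)$. It is *linear* if $f(s,u)=As+b(u)$. A known labelling function $\mathsf L$ maps states to a finite alphabet $\Sigma=2^{\mathsf{AP}}$. Fix $K\ge2$.

**Assumption 1.** The numbers $n$, $|\mathcal U|$, $|s_0|$, $|C|$, $|W|$, $|W^{-1}|$ and $|f(0,u)|$ are at most $K$, and each $f(\cdot,u)$ is $K$-Lipschitz. The space $\mathbb R^n$ is partitioned into at most $K$ convex Borel *cells* $S_\alpha$, on each of which $\mathsf L$ is constant. Each $S_\alpha$ contains a ball of radius $1/K$ with centre $o_\alpha\in\mathbb B_K$.

**Assumption 2.** There is a norm with $|x|\le|x|_*\le K|x|$ in which every $f(\cdot,u)$ is $(1-1/K)$-Lipschitz.

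The norm need not be known. For a linear model, Assumption 2 is equivalent to $|A^k|\le K(1-1/K)^k$ for all $k\ge0$: take $|x|_*=\sup_k(1-1/K)^{-k}|A^kx|$. The choice $C=KI$ describes a sensor with standard deviation $1/K$.

An *output policy* chooses $u_t$ as a Borel function of $y_1,\dots,y_t$ and an independent random seed. A *state policy* uses $s_1,\dots,s_t$ and a seed. We denote these classes by $\Pi_y$ and $\Pi_s$. Neither memory nor continuity is restricted. The path measure is $P^\rho_\theta$.

### 2.2 Linear Temporal Logic

Formulas are in positive normal form, built from literals with $\wedge,\vee,\bigcirc,\mathsf U,\mathsf R$. Literals have depth zero. The operator $\bigcirc$ adds nothing to the depth, $\wedge$ and $\vee$ add one, and $\mathsf U$ and $\mathsf R$ add two. Throughout, $\psi$ has length $|\psi|$ and depth at most $d$, where $d\ge1$.

We write $\psi_\infty$ for the event $\mathsf L(s_0)\mathsf L(s_1)\cdots\models\psi$. For a finite horizon $N\ge1$ we fix any infinite word $\chi$ and write $\psi_N$ for the event
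$$\mathsf L(s_0)\cdots\mathsf L(s_N)\,\chi\models\psi .$$
An end marker in $\chi$ recovers finite-trace semantics. For an accuracy $\varepsilon\in(0,1/2]$, put
$$\ell=\log\frac{|\psi|(N+2)}{\varepsilon}\quad\text{if }N<\infty,\qquad \ell=|Q|\log\frac{2|\psi|}{\varepsilon}\quad\text{if }N=\infty,$$
where $Q$ is the state set of a deterministic parity automaton for $\psi$.

### 2.3 Problem Statement

Let $V_y=\sup_{\rho\in\Pi_y}P_\theta^\rho(\psi_N)$ and $V_s=\sup_{\rho\in\Pi_s}P_\theta^\rho(\psi_N)$. To draw a *sample*, the learner chooses $(s,u)$ and observes one successor state and one measurement of $s$. States are therefore visible during training.

**Problem 1.** Given $K$, $\psi$, $\mathsf L$, $s_0$, the horizon and $\varepsilon,\beta\in(0,1/2]$, use few samples to find a policy $\rho$ and a number $v$ such that, with probability at least $1-\beta$,
$$P_\theta^\rho(\psi_N)\ \ge\ v\ \ge\ V_y-\varepsilon .$$

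*Example 1.* Let $s_{t+1}=au_t+w_t$ on $\mathbb R$, with $s_0=0$, $u_t=\pm1$, unit noise and unknown $|a|\le1$. The task is to exceed $R$ before falling below $-R$. We can take $K=R+2$, yet a path needs $e^{\Omega(R^2)}$ steps on average to decide the task. A learner with a polynomial budget cannot wait for such outcomes.

*Remark 1.* Under Assumptions 1 and 2 every cell is eventually visited, so an invariance requirement fails almost surely on the infinite horizon. For such requirements the relevant case is a finite and possibly very large $N$.

## 3 Relaxed Labels and Robust Policies

### 3.1 The Effect of Relaxing the Labels

Following [13], but with the Euclidean norm, define
$$\Lambda_r(s)=\{\alpha:\operatorname{dist}(s,S_\alpha)\le r\}.$$
For finite $N$, the truth value of $\psi_N$ is a function $F(\alpha_1,\dots,\alpha_N)$ of the visited cells. A path is *$r$-ambiguous* if $F$ is not constant on $\prod_{t=1}^N\Lambda_r(s_t)$. If a path is not $r$-ambiguous, then moving each of $s_1,\dots,s_N$ by at most $r$ preserves its truth value.

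**Theorem 1.** *Let Assumption 1 hold and let $N<\infty$. For every $\rho\in\Pi_y$, $r>0$, $D\ge K$ and integer $h\ge1$,*
$$P^\rho_\theta(r\text{-ambiguous})\le P^\rho_\theta(\mathcal G^c)+|\psi|(N+2)^2\,2^{-h}+18K^4D^2(17K^2h)^d\,r,$$
*where $\mathcal G$ is the event that $s_t,y_t\in\mathbb B_D$ for all $1\le t\le N$.*

**Corollary 1.** *There is an absolute constant $c$ with the following property. Under Assumptions 1 and 2, if $N<\infty$ and $r\le\varepsilon/(K\ell)^{cd}$, then $P^\rho_\theta(r\text{-ambiguous})\le\varepsilon$ for every $\rho\in\Pi_y$.*

Say that the relaxed task is met if $F$ is true somewhere on $\prod_t\Lambda_r(s_t)$. At the radius in Corollary 1, an $\varepsilon$-optimal output policy for the relaxed task is $2\varepsilon$-optimal for the original one.

*Remark 2.* It matters that one cell is chosen at each time. If literals are relaxed separately, as in [13], then $\Diamond(p\wedge\neg p)$ holds as soon as one state is near the boundary of $p$. The restriction to LTL also matters. A single such state makes the regular property "an even number of visits to $p$" ambiguous.

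### 3.2 One Policy for All Nearby Models

A policy with unbounded memory can detect a very small model error and react badly to it. Corollary 1 therefore does not make a given policy robust. The next theorem shows that some near-optimal policy is robust.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $\theta_0$ satisfy Assumptions 1 and 2, let $N<\infty$, and put $\delta=\varepsilon/(K\ell)^{cd}$ and $D=(K\ell)^c$. Let $\Theta\ni\theta_0$ be a compact set of models, where drifts carry the topology of locally uniform convergence. Suppose that one of the following holds.*

*(a) $\Pi=\Pi_y$. All models in $\Theta$ are linear and satisfy Assumptions 1 and 2, and their parameters $A,b(u),C,W$ are within $\delta$ of those of $\theta_0$.*

*(b) $\Pi=\Pi_s$. All models in $\Theta$ satisfy Assumption 1 and have the same $W$, and their drifts are within $\delta$ of that of $\theta_0$ on $\mathbb B_D\times\mathcal U$.*

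*Then*
$$\sup_{\rho\in\Pi}\ \min_{\theta\in\Theta}P^\rho_\theta(\psi_N)\ \ge\ V_y(\theta_0)-\varepsilon .$$

The infinite horizon reduces to an exponentially long finite one. This is affordable because only $\log N$ enters $\delta$.

**Lemma 1.** *Under Assumptions 1 and 2, there are a word $\chi$ and a horizon $N$ with $\log N\le K^{O(1)}|Q|\log(2/\varepsilon)$ such that*
$$|P^\rho_\theta(\psi_\infty)-P^\rho_\theta(\psi_N)|\le\varepsilon\qquad\text{for all }\rho\in\Pi_y\cup\Pi_s .$$
*Both depend only on $K$, $\varepsilon$, $\mathsf L$ and the automaton.*

## 4 Learning for Policy Synthesis

In the linear case, a model is *admissible* if it is linear and satisfies Assumptions 1 and 2, and we use $\Pi=\Pi_y$. In the nonlinear case, a model is admissible if it satisfies Assumption 1 with the known $W$, and we use $\Pi=\Pi_s$.

**Algorithm 1.**

1. If $N=\infty$, pass to the horizon and word given by Lemma 1 with accuracy $\varepsilon/4$.
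2. Take $\delta$ and $D$ from Theorem 2 with accuracy $\varepsilon/4$. Estimate the model to within $\delta/2$, in the sense of that theorem, with confidence $1-\beta$.
3. Let $\Theta$ be the set of admissible models within $\delta/2$ of the estimate. If it is empty, return any policy and $v=0$.
4. Choose $\rho\in\Pi$ that maximises $\min_{\theta\in\Theta}P_\theta^\rho(\psi_N)$ to within $\varepsilon/4$. Return $\rho$ and $v=\min_{\theta\in\Theta}P_\theta^\rho(\psi_N)-\varepsilon/4$.

**Theorem 3.** *Let the unknown model be linear and satisfy Assumptions 1 and 2. For every LTL formula and every finite or infinite horizon, Algorithm 1 solves Problem 1 with an output policy, using*
$$(K\ell)^{O(d)}\,\varepsilon^{-2}\log(1/\beta)\tag{1}$$
*samples.*

**Theorem 4.** *Let the unknown model satisfy Assumptions 1 and 2. Suppose that $W$ is known and that each coordinate of each $f(\cdot,u)$ lies in the span of at most $K$ known continuous functions. For every LTL formula and every finite or infinite horizon, Algorithm 1 solves Problem 1 with a state policy, using the number of samples in (1).*

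*Remark 3.* The policy in Theorem 3 has the same sensors as its competitors. The policy in Theorem 4 sees the state, while its competitors see it through noise. We make no claim about the computational cost of Step 4.

## 5 Case Studies: Two Lower Bounds

Both families below are linear, have $W=I$ and $C=0$, and satisfy Assumptions 1 and 2. One state coordinate is a *coin*. At every step it is set to $+\mu$ or to $-\mu$, plus noise, and the proposition $\mathsf c$ says that it is positive. The sign of the bias is fixed and is the only unknown. A learner *succeeds* if, for either sign, it returns a $0.1$-optimal policy with probability at least $0.9$.

### 5.1 Exact Sensors

A controller that sees the labels exactly can be forced by the formula to count them.

Let $m\ge6$ and $\mu=8\cdot2^{-m/2}$. Besides the coin, the state has three shift registers of length $m$, for a marker $e$ and digits $a_1,a_2$. It also has three registers of length one, for carries $k_1,k_2$ and a guess $z$. Thus $n=3m+4$.

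The input is six bits. Each is written as $\pm4m$ into the first entry of its register, while the other entries shift by one place. The propositions are $\mathsf c$ and the signs of the first and last entries of the registers. The names $e,a_i,k_i,z$ refer to last entries. Initially all bits are $0$, except for a $1$ in entry $m-1$ of the marker register.

Define
$$(j_1,j_2)=([\mathsf c=z],[\mathsf c\ne z])\ \text{ if }e=1,\qquad (j_1,j_2)=(k_1,k_2)\ \text{ if }e=0 .$$
Let $\mathit{step}$ say that, at the next time, the first entries of the marker, digit, carry and guess registers hold $e$, $a_i\oplus j_i$, $a_i\wedge j_i$ and $z$, respectively. Let $\mathit{step}_0$ be the same formula without the condition on the guess. The formula
$$\psi=\mathit{step}_0\wedge\bigcirc\big((\mathit{step}\wedge\neg(e\wedge k_2))\ \mathsf U\ (e\wedge k_1)\big)$$
does not depend on $m$.

**Theorem 5.** *These systems have $K=O(n^2)$. For $N=\infty$ and for $N=m2^{m+1}$, a learner that succeeds with respect to $V_s$ needs at least $2^m/128$ samples. This is $2^{\Omega(n)}$, and in the finite case it is $\Omega(N/\log N)$.*

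### 5.2 Deep Formulas

Fix $k\ge1$ and let $\mu=6m^{-k}$. Besides the coin, the state has one entry for each of the bits $z,a_0,b_0,\dots,a_{k-1},b_{k-1}$. The input writes these bits as $\pm m$, and $A=0$. Define
$$\mathit{All}_j(\varphi)=b_j\wedge\varphi\wedge\bigcirc\big((a_j\to\varphi)\ \mathsf U\ b_j\big),$$
$$\varphi_0=\mathsf c,\qquad \varphi_{j+1}=\neg\mathit{All}_j(\neg\varphi_j)\ \mathsf U\ \mathit{All}_j(\varphi_j).$$
Let $\varphi_j'$ be $\varphi_j$ with $\mathsf c$ negated, and put
$$\psi=\bigcirc\big((z\wedge\varphi_k\wedge\neg\varphi_k')\vee(\neg z\wedge\varphi_k'\wedge\neg\varphi_k)\big).$$
Its positive normal form has depth $O(k)$. Let all propositions be false in $\chi$.

**Theorem 6.** *These systems have $K=O_k(m)$. For all large $m$, both for $N=\infty$ and for $N=(m4^m)^k+1$, a learner that succeeds with an output policy with respect to $V_y$ needs at least $m^{2k}/72$ samples. Hence the exponent in Theorem 3 must be $\Omega(d)$.*

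## 6 Future Work

We bounded the effect of relaxed labels under noisy sensing and used this to learn LTL policies for contractive Gaussian systems from few transitions. It remains open whether Theorem 4 holds with an output policy. Other open cases are unstable dynamics and degenerate process noise, both of which occur in the cart-pole system of [13].

## 7 Appendix

The symbol $\kappa$ denotes a quantity $K^{O(1)}$ that may change from line to line. It never depends on $N$.

### 7.1 Auxiliary Lemmas

**Lemma 2.** *Under Assumptions 1 and 2, for every policy, time $t$ and $x\ge0$,*
$$P\big(\max(|s_t|,|y_t|)>\kappa\sqrt x\big)\le4e^{-x}.$$

*Proof.* We have $|s_{t+1}|_*\le(1-1/K)|s_t|_*+K^2+K|w_t|$. Hence
$$|s_t|\le K^2+K^3+K^2\sum_{k<t}p_k|w_k|$$
with deterministic weights $p_k\ge0$ of sum at most one. Since $\mathbb E\exp(|w_k|^2/4K^2)\le2$, Jensen's inequality gives $\mathbb E\exp(|s_t|^2/\kappa^2)\le2$. The same bound follows for $y_t=Cs_t+v_t$. Apply Markov's inequality. ∎

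Let $(A_t)_{t\in I}$ be finitely many sets, each of size at most $K$. A *restriction* $\pi$ either fixes coordinate $t$ to an element of $A_t$ or leaves it free. A random restriction is *$q$-sparse* if $P(\pi)\le qP(\pi')$ whenever $\pi'$ is obtained from $\pi$ by fixing one free coordinate to any value. Independence is not required.

**Lemma 3.** *Let $F$ be a disjunction or conjunction of Boolean functions on $\prod_tA_t$, each with a decision tree of depth at most $h$. Let $m\ge1$. Under a $q$-sparse restriction, the probability that $F$ has no decision tree of depth less than $m$ is at most $(2hKq)^m$.*

*Proof.* By duality, assume that $F$ is a disjunction. Write it as an ordered disjunction of terms, each prescribing the values of at most $h$ coordinates.

Given $\pi$, build a decision tree as follows. Take the first term that is not yet falsified. If there is none, output false. If it has no free coordinate, output true. Otherwise query all its free coordinates in order, record the answers, and repeat.

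Suppose that some branch has at least $m$ queries, and take the first $m$ queries of the first such branch. They form disjoint blocks $B_1,B_2,\dots$, coming from terms $T_1,T_2,\dots$, where the last block may be incomplete. Obtain $\pi^*$ from $\pi$ by fixing each $B_j$ as $T_j$ prescribes. Then $P(\pi)\le q^mP(\pi^*)$.

For each query, record its position in its term, its answer on the branch, and whether it ends a block. There are at most $(2hK)^m$ records.

The record and $\pi^*$ determine $\pi$. To see this, overwrite $B_1,\dots,B_{j-1}$ in $\pi^*$ with the recorded answers. The result falsifies every term before $T_j$ and does not falsify $T_j$. This identifies $T_j$, and the record then identifies $B_j$. Freeing all the blocks recovers $\pi$.

Thus $\pi\mapsto\pi^*$ is injective for each record. Summing $P(\pi)\le q^mP(\pi^*)$ gives the bound. ∎

**Lemma 4.** *Let $\theta\sim\nu$ be independent of the seed. Suppose that, given $\theta$, the seed and $z_1,\dots,z_{i-1}$, the scalar $z_i$ is normal with mean $\mu_{\theta,i}$ and standard deviation $\sigma_{\theta,i}>0$. Let $\nu_i$ be the posterior of $\theta$ given the seed and $z_1,\dots,z_{i-1}$. Put*
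$$e_{\theta,i}=\frac{z_i-\mu_{\theta,i}}{\sigma_{\theta,i}},\qquad \tilde e_i=\Phi^{-1}\Big(\int\Phi(e_{\theta',i})\,\nu_i(d\theta')\Big).$$
*Then the $\tilde e_i$ are independent standard normal variables, independent of the seed. If $\nu$ is supported on $\Theta$, then $\inf_{\theta'\in\Theta}e_{\theta',i}\le\tilde e_i\le\sup_{\theta'\in\Theta}e_{\theta',i}$.*

*Proof.* This is Rosenblatt's transformation [20]. The integral is the continuous conditional distribution function of $z_i$, evaluated at $z_i$. It is therefore uniform given the seed and the past. The inequalities hold because $\Phi$ is increasing. ∎

The posterior $\nu_i$ is proportional to $\nu(d\theta)\prod_{j<i}\sigma_{\theta,j}^{-1}\exp(-e_{\theta,j}^2/2)$. A policy can therefore compute $\tilde e_i$ online and use it to choose later inputs.

### 7.2 Proofs of the Statements in Section 3

**Proof of Theorem 1.**

*Step 1: a shallow circuit.* Let $[\varphi,t]$ be the truth value of a subformula $\varphi$ at position $t$. The values $[\varphi,N+1]$ are constants determined by $\chi$. A literal at position $t$ depends on at most the cell $\alpha_t$. For $t\le N$,
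$$[\varphi\,\mathsf U\,\varphi',t]=\bigvee_{j=t}^N\Big([\varphi',j]\wedge\bigwedge_{i=t}^{j-1}[\varphi,i]\Big)\ \vee\ \Big([\varphi\,\mathsf U\,\varphi',N+1]\wedge\bigwedge_{i=t}^{N}[\varphi,i]\Big),$$
and release is dual. So $F$ has an AND/OR circuit of unbounded fan-in, with height at most $d$ and at most $|\psi|(N+2)^2$ gates. Each input of the circuit depends on at most one coordinate.

*Step 2: the path density.* The density of $(s_1,\dots,s_N)$ on the event $\mathcal G$ is a constant multiple of
$$\mathbb E_{\rm seed}\int_{\mathbb B_D^N}\exp\Big(-\tfrac12\sum_{t=1}^N\big(|W^{-1/2}(s_t-f(s_{t-1},u_{t-1}))|^2+|y_t-Cs_t|^2\big)\Big)\,dy .$$
Here the inputs depend only on $y$ and the seed. This is the only place where we use $\rho\in\Pi_y$.

Fix $y$ and the seed. Each $s_t$ occurs in at most three terms of the exponent. On $\mathbb B_D$ their Lipschitz constants in $s_t$ are at most $2K^2D$, $2K^3D$ and $2K^2D$. Bounds on ratios survive integration, so the logarithm of the density is $4K^3D$-Lipschitz in each $s_t\in\mathbb B_D$.

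*Step 3: copies of the boundary layer.* Put
$$R=16K^2h+1,\qquad T=\big\lfloor(75K^4D^2rR^{d-1})^{-1}\big\rfloor .$$
If $T=0$, the claimed bound exceeds one, so assume $T\ge1$. Put $k_i=TR^{d-1-i}$ for $0\le i<d$, and $k_d=0$.

Let $\gamma_\alpha(s)=\inf\{x>0:s-o_\alpha\in x(S_\alpha-o_\alpha)\}$. This function is $K$-Lipschitz, and $\{\gamma_\alpha<1\}\subseteq S_\alpha\subseteq\{\gamma_\alpha\le1\}$. For a set $\Lambda$ of at least two cells, let
$$E_\Lambda=\{s\in\mathbb B_D:\Lambda_r(s)=\Lambda\}.$$
If $\alpha\in\Lambda$, every point of $E_\Lambda$ is within $r$ of both $S_\alpha$ and its complement. Hence $|\gamma_\alpha-1|\le Kr$ on $E_\Lambda$.

Let $\lambda=1-3Kr$ and $H_\alpha(s)=o_\alpha+\lambda(s-o_\alpha)$. Note that $\lambda\ge1/2$. The *family* of $\Lambda$ consists of $E_\Lambda$, which has index $0$, and the sets $H_\alpha^k(E_\Lambda)$ for $\alpha\in\Lambda$ and $1\le k\le k_0$, which have index $k$. All these sets lie in $\mathbb B_D$.

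On $H_\alpha^k(E_\Lambda)$ we have $\gamma_\alpha\in\lambda^k[1-Kr,1+Kr]$. These intervals are disjoint for $k\ge0$, because $\lambda(1+Kr)<1-Kr$. For $k\ge1$, the set $H_\alpha^k(E_\Lambda)$ therefore lies in $S_\alpha$ and meets no $E_{\Lambda'}$. Since $H_\alpha$ is injective, the members of all the families are pairwise disjoint.

The map $H_\alpha^k$ moves a point of $\mathbb B_D$ by at most $6kKrD$, and its Jacobian is $\lambda^{kn}$. By Step 2, applying it to the coordinate $s_t$ changes logarithms of probabilities by at most
$$24kK^4D^2r+6kK^2r\le25k_0K^4D^2r\le1/3 .$$
Since $e^{2/3}<2$, we obtain:

> $(\ast)$ Given $\mathcal G$ and any event concerning the states other than $s_t$, the probabilities that $s_t$ lies in two members of the same family differ by a factor of at most $2$.

*Step 4: collapsing the circuit.* For $0\le i\le d$, let $\pi_i(t)=\Lambda$ if $s_t$ lies in a member of the family of $\Lambda$ with index at most $k_i$. Otherwise let $\pi_i(t)$ contain just the cell of $s_t$. These sets decrease with $i$, and $\pi_d(t)=\Lambda_r(s_t)$.

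Let $i\ge1$, and condition on $\mathcal G$ and $\pi_0,\dots,\pi_{i-1}$. Then $\pi_i$ is a random restriction of the coordinates $t$ with $|\pi_{i-1}(t)|\ge2$, with alphabets $A_t=\pi_{i-1}(t)$. At such a coordinate, the conditioning says exactly that $s_t$ lies in the family of $A_t$ with index at most $k_{i-1}$. At most $1+Kk_i$ of these members leave the coordinate free. Exactly $k_{i-1}-k_i$ of them fix it to a given $\alpha\in A_t$. By $(\ast)$, the restriction is $q_i$-sparse, where
$$q_i=\frac{2(1+Kk_i)}{k_{i-1}-k_i}\le\frac{1}{4Kh}\quad(i<d),\qquad q_d=\frac2T .$$

The inputs of the circuit have decision trees of depth at most one. Consider a gate of height $i<d$ whose children have trees of depth at most $h$ under $\pi_{i-1}$. By Lemma 3, it has such a tree under $\pi_i$, except with conditional probability $2^{-h}$. A union bound shows that all gates of height less than $d$ have such trees under $\pi_{d-1}$, except with probability $|\psi|(N+2)^22^{-h}$.

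When they do, Lemma 3 with $m=1$ shows that $F$ is non-constant under $\pi_d$ with conditional probability at most
$$\frac{4hK}{T}\le600hK^5D^2rR^{d-1}\le18K^4D^2(17K^2h)^d\,r .$$
Adding $P(\mathcal G^c)$ completes the proof. ∎

**Proof of Corollary 1.** By Lemma 2, we can choose $D=\kappa\sqrt\ell$ and $h=O(\ell)$ so that each of the first two terms in Theorem 1 is at most $\varepsilon/3$. The third term is then $(K\ell)^{O(d)}r$. ∎

**Proof of Theorem 2.**

*Reduction to a prior.* We use the following form of Fan's theorem [6]. Let $X$ be a compact convex set and $Y$ a set. Let $g(x,y)$ be continuous and affine in $x$, and suppose that the functions $g(\cdot,y)$ form a convex set. Then $\min_x\sup_yg=\sup_y\min_xg$.

Take $X$ to be the probability measures on $\Theta$ with the weak topology, $Y=\Pi$, and $g(\nu,\rho)=\int P^\rho_\theta(\psi_N)\,\nu(d\theta)$. For fixed $\rho$, the joint density of states and measurements is pointwise continuous in $\theta$. Scheffé's lemma then gives the required continuity. Policies can be mixed using the seed, which gives the convexity.

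It therefore suffices to fix a prior $\nu$ and $\rho_0\in\Pi_y$, and to find $\rho\in\Pi$ with $g(\nu,\rho)\ge P^{\rho_0}_{\theta_0}(\psi_N)-\varepsilon$.

Write $\|x\|=\max_t|x_t|$ for sequences, and also use $\|\cdot\|$ for the induced operator norm. We construct $\rho$ and couple its path $s$, under $\theta\sim\nu$, with a path $\tilde s$ such that
$$\tilde s\sim P^{\rho_0}_{\theta_0},\qquad P\big(\|s-\tilde s\|>\kappa\delta\sqrt\ell\big)\le\varepsilon/2.\tag{2}$$
For $c$ large enough, Corollary 1 shows that $\tilde s$ is $\kappa\delta\sqrt\ell$-ambiguous with probability at most $\varepsilon/2$. The two paths then have the same truth value except with probability $\varepsilon$, as required.

*Case (a): estimates for the filter.* Order the scalar measurements by time and then by coordinate. Fix $t\le N$ and an initial segment $O$ of these measurements that contains all those before time $t$ and none after time $t$. The inputs $u_0,\dots,u_{t-1}$ are determined by the seed and the measurements in $O$. Given these and $\theta$, the vector $(s_1,\dots,s_t)$ is Gaussian, with precision matrix and mean
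$$J_\theta=\Delta^\top\hat W\Delta+\hat C^\top\hat C,\qquad m_\theta(y,u)=J_\theta^{-1}\big(\Delta^\top\hat W\mathbf b+\hat C^\top y\big).$$
The notation is as follows.

- $\Delta$ has blocks $I$ on the diagonal and $-A$ just below it.
- $\hat W=\operatorname{diag}(W^{-1},\dots,W^{-1})$.
- $\hat C$ is $\operatorname{diag}(C,\dots,C)$ with the rows outside $O$ set to zero.
- $\mathbf b=(As_0+b(u_0),b(u_1),\dots,b(u_{t-1}))$.

Since $|\Delta^{-1}|\le\sum_k|A^k|\le K^2$, we have $K^{-5}I\preceq J_\theta\preceq K^5I$. The matrix $J_\theta$ is block tridiagonal, and
$$J_\theta^{-1}=K^{-5}\sum_{j\ge0}(I-K^{-5}J_\theta)^j .$$
So block $(k,k')$ of $J_\theta^{-1}$ has norm at most $K^5(1-K^{-10})^{|k-k'|}$, as in [5]. Hence $\|J_\theta^{-1}\|\le\kappa$.

The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ now bounds $J_\theta^{-1}-J_{\theta_0}^{-1}$ by $\kappa\delta$, in both $|\cdot|$ and $\|\cdot\|$. It follows that $\|m_\theta(y,u)\|\le\kappa(1+\|y\|)$ and
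$$\|m_\theta(y,u)-m_{\theta_0}(y',u)\|\le\kappa\delta(1+\|y\|)+\kappa\|y-y'\|.\tag{3}$$

Let $C_j$ be row $j$ of $C$. Given its predecessors, the scalar measurement $(t,j)$ has mean $C_j(m_\theta)_t$ and variance $1+C_j(J_\theta^{-1})_{tt}C_j^\top\in[1,\kappa]$. Thus the standardised residuals $e_\theta(y,u)$ of Lemma 4 satisfy
$$\|e_\theta(y,u)-e_{\theta_0}(y,u)\|\le\kappa\delta(1+\|y\|)\qquad\text{for all }\theta\in\Theta.\tag{4}$$

For a fixed input sequence $u$, the map $y\mapsto e_{\theta_0}(y,u)$ is an affine triangular bijection. When $u$ is applied to $\theta_0$ in open loop, the residual vector $e$ is standard normal. So the linear part of the inverse map is $\Gamma=\operatorname{Cov}(y,e)$.

The blocks of $\Gamma$ vanish above the diagonal. Its diagonal blocks have norm at most $|\operatorname{Cov}y_t|^{1/2}\le\kappa$. For $t>t'$,
$$\Gamma_{tt'}=CA^{t-t'}\operatorname{Cov}(s_{t'},e_{t'}),\qquad|\operatorname{Cov}(s_{t'},e_{t'})|\le|\operatorname{Cov}s_{t'}|^{1/2}\le K^2 .$$
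Therefore $\|\Gamma\|\le\kappa$, that is,
$$\|y-y'\|\le\kappa\,\|e_{\theta_0}(y,u)-e_{\theta_0}(y',u)\|.\tag{5}$$
The inequalities (3)–(5) are deterministic and hold for every $u$.

*Case (a): the policy.* After each scalar measurement, $\rho$ computes $\tilde e_i$ as in Lemma 4. It defines a virtual measurement $\tilde y_i$ by solving $e_{\theta_0,i}(\tilde y,u)=\tilde e_i$. It applies the inputs that $\rho_0$ chooses on the virtual measurements.

Under $(\theta_0,\rho_0)$, the true measurements and inputs arise from independent standard normal residuals by this same recursion. So the triple $(\text{seed},\tilde y,u)$ has exactly the law of $(\text{seed},y,u)$ under $(\theta_0,\rho_0)$. Lemma 4, (4) and (5) give
$$\|y-\tilde y\|\le\kappa\delta(1+\|y\|).$$

Now take $t=N$ and let $O$ contain all measurements. The vector $\eta=J_\theta^{1/2}(s-m_\theta(y,u))$ is standard normal and independent of $(\theta,\text{seed},y)$. Define
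$$\tilde s=m_{\theta_0}(\tilde y,u)+J_{\theta_0}^{-1/2}\eta .$$
Given the seed and $\tilde y$, this has the conditional law of the path under $\theta_0$. Hence $\tilde s\sim P_{\theta_0}^{\rho_0}$. By (3),
$$\|s-\tilde s\|\le\kappa\delta(1+\|y\|)+\big\|(J_\theta^{-1/2}-J_{\theta_0}^{-1/2})\eta\big\| .$$

For $X,Y\succeq aI$ one has $|X^{1/2}-Y^{1/2}|\le|X-Y|/(2\sqrt a)$. Given $\theta$, each scalar coordinate of the last vector is therefore centred normal with standard deviation at most $\kappa\delta$. A union bound over the $nN$ coordinates, with Lemma 2 for $\|y\|$, proves (2).

*Case (b).* Apply Lemma 4 to the coordinates of $W^{-1/2}s_t$. The residuals at time $t$ are $e_{\theta,t}=W^{-1/2}(s_t-f_\theta(s_{t-1},u_{t-1}))$. The policy maintains
$$\tilde s_0=s_0,\qquad\tilde s_t=f_{\theta_0}(\tilde s_{t-1},u_{t-1})+W^{1/2}\tilde e_t .$$
It uses an independent part of its seed to simulate the sensor of $\theta_0$ on $\tilde s_t$, and it feeds these measurements to $\rho_0$. Then $\tilde s\sim P^{\rho_0}_{\theta_0}$.

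If $s_{t-1}\in\mathbb B_D$, Lemma 4 gives $|W^{1/2}(\tilde e_t-e_{\theta_0,t})|\le K^2\delta$. Consequently
$$|s_t-\tilde s_t|_*\le(1-1/K)\,|s_{t-1}-\tilde s_{t-1}|_*+K^3\delta .$$
For $c$ large enough, $K^4\delta\le1$, and Lemma 2 shows that $\tilde s$ stays in $\mathbb B_{D-1}$ with probability at least $1-\varepsilon/2$. On that event, induction gives $s_t\in\mathbb B_D$ and $|s_t-\tilde s_t|_*\le K^4\delta$ for all $t\le N$. This proves (2). ∎

**Proof of Lemma 1.** Restrict the automaton to the letters that label cells. A *bottom component* is a strongly connected component that cannot be left. Choose $\chi$ so that, from every state of a bottom component, its run visits every state of that component infinitely often. Almost every uniformly random word has this property.

Let $D\ge K+1$. From any state in $\mathbb B_D$ and under any input, the next state falls in the ball of radius $1/K$ about a given $o_\alpha$ with probability at least $e^{-\kappa D^2}$. That ball lies in $S_\alpha\cap\mathbb B_D$. So whenever $s_t\in\mathbb B_D$, any given word of length $|Q|$ is read next with conditional probability at least $p=e^{-\kappa D^2|Q|}$.

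By Lemma 2 and Fatou's lemma, $\liminf_j|s_{j|Q|}|<\infty$ almost surely. The conditional Borel–Cantelli lemma then shows that a run which enters a bottom component almost surely visits all its states infinitely often. Thus $\psi_\infty$ and $\psi_N$ agree almost surely on the event that a bottom component is entered by time $N$.

Choose $D=\kappa\sqrt{\log(16/\varepsilon)}$ so that $P(|s_t|>D)\le\varepsilon/4$ for every $t$. Put $M=\lceil2p^{-1}\log(2/\varepsilon)\rceil$ and $N=M|Q|$. By Markov's inequality, at least half of the states $s_{j|Q|}$, $0\le j<M$, lie in $\mathbb B_D$, except with probability $\varepsilon/2$.

After each such time, the run is in a bottom component $|Q|$ steps later with conditional probability at least $p$. The probability that at least $M/2$ such attempts occur and all fail is at most $(1-p)^{M/2}\le\varepsilon/2$. ∎

### 7.3 Proofs of the Statements in Section 4

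**Proof of Theorems 3 and 4.** We first implement Step 2 of the algorithm.

In the linear case, sample each pair $(s,u)$, where $s$ is zero or a standard basis vector, $\kappa\delta^{-2}\log(1/\beta)$ times. The sample means estimate $b(u)$ and the columns of $A$ and $C$. A sample covariance estimates $W$. Gaussian and chi-square tail bounds give accuracy $\delta/2$ with probability at least $1-\beta$.

In the nonlinear case, let $g_1,\dots,g_k$, with $k\le K$, be a basis of the known space restricted to $\mathbb B_D$. As in [2], choose $x_1,\dots,x_k\in\mathbb B_D$ to maximise $|\det(g_i(x_j))|$. By Cramer's rule, the Lagrange interpolation functions for these points are bounded by one on $\mathbb B_D$. It therefore suffices to estimate each $f(x_j,u)$ to within $\delta/(2K)$. This takes $\kappa\delta^{-2}\log(1/\beta)$ samples.

Rounding the estimates to rationals leaves countably many outcomes, so the output is measurable.

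Suppose that the estimate is accurate. Then $\Theta$ contains the true model $\theta_0$, and all its members are within $\delta$ of $\theta_0$. The set $\Theta$ is compact: it is closed and bounded in the linear case, and the Arzelà–Ascoli theorem applies in the nonlinear case. For the finite horizon used by the algorithm, Theorem 2 gives
$$P_{\theta_0}^\rho(\psi_N)-\varepsilon/4\ \ge\ v\ \ge\ \sup_{\rho'\in\Pi_y}P_{\theta_0}^{\rho'}(\psi_N)-3\varepsilon/4 .$$
This settles the finite-horizon case. Applying Lemma 1 to both sides settles the infinite-horizon case. There, the logarithmic factor of the truncated problem is at most $\kappa\ell$. In both cases $\delta^{-1}=(K\ell)^{O(d)}/\varepsilon$, which gives (1). ∎

### 7.4 Proofs of the Statements in Section 5

Write $P_+$ and $P_-$ for the two signs of the bias. Suppose that
$$\text{both optimal values are at least }0.99,\quad\text{and}\quad P_+^\rho(\psi_N)+P_-^\rho(\psi_N)\le1.02\ \text{ for every }\rho\text{ in the class}.\tag{6}$$
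Then no policy is $0.1$-optimal for both signs, so a successful learner identifies the sign with probability at least $0.9$. The two laws of its data must have total variation distance at least $0.8$. Each sample contributes relative entropy $2\mu^2$, however it is chosen. By Pinsker's inequality, the learner needs at least $1/(2\mu^2)$ samples. It remains to verify (6) for each family.

**Proof of Theorem 5.** There are $64$ inputs and $2^{10}$ cells, and each cell is an orthant in ten coordinates. Also $|A^k|\le1$ for $k<m$, $A^m=0$, and $|s_0|,|b(u)|=O(n^{3/2})$. So $K=O(n^2)$ suffices.

Put $N_0=m2^{m+1}$. Each register entry is its encoded bit plus a sum of at most $m$ standard normal variables, and this sum does not depend on the policy. All bits are therefore read correctly up to time $N_0$, except with probability $2nN_0e^{-8m}<0.001$.

On this event, suppose that $\mathit{step}_0$ and then $\mathit{step}$ are obeyed. The marker is read at the times $1+im$, $i\ge0$. In the round starting at such a time, the rule adds one to the $m$-bit number in register $a_1$ if $\mathsf c=z$, and to the number in register $a_2$ otherwise. The condition $e\wedge k_i$ reports that counter $i$ overflowed in the preceding round.

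Some overflow is reported by time $N_0$. Counter 1 overflows first exactly when $z$ agrees with the majority of the coins in the first $2^{m+1}-1$ rounds.

Since $\Phi(\mu)\ge1/2+\mu/4$ for $\mu\le1$, Hoeffding's inequality shows that this majority agrees with the bias, except with probability $e^{-2^m\mu^2/8}=e^{-8}$. A state policy that guesses the bias correctly and obeys the rule thus succeeds with probability at least $0.99$.

Outside the two exceptional events, a wrong guess violates $\psi$: either the rule is broken before any overflow is reported, or counter 2 overflows first. The guess is part of $u_0$, so its law is the same for both signs. This proves (6), and $1/(2\mu^2)=2^m/128$. ∎

**Proof of Theorem 6.** The dimension and the numbers of inputs and cells depend only on $k$, and $|b(u)|=O_k(m)$. So $K=O_k(m)$ suffices.

As $C=0$, the inputs of an output policy are independent of the coins. Negating the coin at all positive times therefore carries $P_+^\rho$ to $P_-^\rho$. It also exchanges $\varphi_k$ and $\varphi_k'$. For finite $N$ the coins in $\chi$ are irrelevant, since $a_0$ and $b_0$ are false there. A path and its image cannot both satisfy $\psi$, so $P_+^\rho(\psi_N)+P_-^\rho(\psi_N)\le1$.

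Put $T_j=(m4^m)^j$. Consider the policy that sets $z$ to the sign of the bias, makes $a_j$ true exactly at the times congruent to $1$ modulo $T_j$, and makes $b_j$ true exactly at the times congruent to $1$ modulo $mT_j$. All these bits are read correctly up to time $T_k+1$, except with probability $(2k+1)(T_k+1)e^{-m^2/2}$. This tends to zero as $m\to\infty$.

Divide $\{1,\dots,T_k\}$ into level-$j$ windows of length $T_j$, and give each window a value.

- The value of a level-$0$ window is its coin.
- A level-$(j+1)$ window consists of $4^m$ groups of $m$ level-$j$ windows. Its value is that of its first unanimous group.
- If there is no unanimous group, its value is an independent bit with the law of the value of a group conditioned on unanimity.

The values at level $j$ are independent. Their odds $\omega_j$ in favour of the bias satisfy $\omega_{j+1}=\omega_j^m$. Since $\omega_0\ge(1+\mu/2)/(1-\mu/2)\ge e^\mu$, we get $\omega_k\ge e^6$.

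A group is unanimous with probability at least $2^{-m}$. So every window of positive level has a unanimous group, except with probability $T_ke^{-2^m}$, which also tends to zero. Outside the exceptional events, induction on $j$ shows that $\varphi_j$ at the start of a level-$j$ window equals the value of that window, and that $\varphi_j'$ equals its negation.

The policy therefore succeeds with probability at least $0.99$ for large $m$. This proves (6), and $1/(2\mu^2)=m^{2k}/72$. Finally, $K\ell=O_k(m^2)$ and $d=O(k)$, so the exponent in Theorem 3 must be $\Omega(d)$. ∎
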